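\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\fro}{\mathsf{F}}
\newcommand{\Sym}{\mathsf{Sym}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Guaranteed Deterministic Tensor Decomposition\\ under a Local, Dimension-Free Noise Condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for noisy CP decomposition usually require the entire noise tensor to be small, by a factor that is polynomial in the dimension $d$. We show that only the three slices through a component matter. Let $\eta$ and $\varphi$ be the largest operator norm and the largest Frobenius norm of the error on these slices, relative to the weight of the component. For every $\gamma\in(0,\frac12]$, we give a deterministic algorithm that recovers all components with $\eta^{1/2-\gamma}\varphi^{1/2+\gamma}\le c_0$ simultaneously, where $c_0$ is an absolute constant. The error is $\epsilon+O(\eta)$ and the cost is $d^{O(1/\gamma)}\log\log\frac1\epsilon$. The rest of the tensor is arbitrary: we assume no bound on its norm, no orthogonality, no rank bound and no spectral gap. For an orthogonal asymmetric tensor, the algorithm also identifies the top $r$ components when the noise has operator norm up to $\lambda_r/10$. This improves the robustness theorem of Huang, Li and You, which is randomized and needs operator norm below $(\lambda_r-\lambda_{r+1})/\sqrt d$. The error and the bound $\lambda_r/10$ are optimal up to constants. No fixed $\gamma<0$ is achievable in polynomial time unless the tensor PCA conjecture fails.
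\end{abstract}

\section{Introduction}

The method of moments turns the learning of many latent variable models into a tensor decomposition problem~\cite{aghkt}. One observes
\begin{equation}\label{eq:model}
\hT=\T+\Phi,\qquad \T=\sum_{i=1}^R\lambda_i\,a_i\otimes b_i\otimes c_i\in\R^{d\times d\times d},\qquad \lambda_1\ge\dots\ge\lambda_R>0,
\end{equation}
where each of the families $(a_i)$, $(b_i)$, $(c_i)$ is orthonormal, and $\Phi$ collects sampling error and model error. The task is to estimate the $r$ heaviest components without knowing $R$.

Huang, Li and You~\cite[Theorem 7.2]{hly} treat this task by a slice-initialized alternating subspace iteration (s-ASI). Their theorem gives accuracy $\epsilon$ with probability $1-O(\delta_0)$ after $O(\log\log\frac1\epsilon)$ tensor iterations, provided that for all $r\le R$
\begin{equation}\label{eq:hly}
\|\Phi\|_\op\le\min\Big\{\frac{\sqrt2}{8}\frac{(\lambda_r-\lambda_{r+1})\epsilon}{\sqrt r},\ 
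\delta_0\frac{\lambda_r^2-\lambda_{r+1}^2}{8\|\lambda\|},\ \delta_0\frac{\lambda_r-\lambda_{r+1}}{2\sqrt d}\Big\}.
\end{equation}

\paragraph{Local Noise} Condition~\eqref{eq:hly} constrains $\Phi$ in every direction. One large outlier violates it, even if that outlier is orthogonal to everything we want to learn. We instead constrain only the matrices $\Phi(a_i,I,I)$, $\Phi(I,b_i,I)$ and $\Phi(I,I,c_i)$. The algorithm does not know these directions, so it has to find them inside a tensor that is otherwise uncontrolled.

\paragraph{Dimension-Free Noise} A constant bound on the operator norms of these matrices is not believed to permit efficient recovery. A constant bound on their Frobenius norms is too demanding, since for Gaussian noise it misses the known algorithmic threshold by a factor $d^{1/4}$. We show that essentially the geometric mean of the two norms is the right measure.

\subsection{Summary of Contribution}

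\begin{theorem}[Informal Recovery Guarantee]
Fix $\gamma\in(0,\frac12]$. Let $\lambda_i\eta_i$ and $\lambda_i\varphi_i$ be the largest operator norm and the largest Frobenius norm of the three noise slices through component $i$. A deterministic polynomial-time algorithm returns a list in which every component with
\[
\eta_i^{1/2-\gamma}\,\varphi_i^{1/2+\gamma}\le c_0
\]
appears once, with error $\epsilon+O(\eta_i)$, however large $\|\Phi\|_\op$ is. If this condition holds whenever $\lambda_i\ge\lambda_r/2$, and $\|\Phi\|_\op\le\lambda_r/10$, then the list begins with the top $r$ components, up to near-ties.
\end{theorem}

\paragraph{Contribution to Orthogonal Tensor Decomposition} The admissible operator norm of the noise becomes a constant fraction of $\lambda_r$, subject to the condition on the slices. The gaps, the factors $\sqrt r$ and $\|\lambda\|$, and the failure probability in~\eqref{eq:hly} are all removed. The most restrictive choice, $\gamma=\frac12$, already covers~\eqref{eq:hly} and the unfolding condition of Ma, Shi and Steurer~\cite{mss}. Smaller $\gamma$ allows polynomially larger noise on the slices themselves. Table~\ref{tab} gives a comparison.

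\paragraph{Contribution to General Tensor Decomposition} The list guarantee, Theorem~\ref{thm:list}, does not use model~\eqref{eq:model}. It finds every rank-one term that nearly explains its own three slices, in any tensor. In particular, it does not depend on the remaining terms being recoverable or even identifiable.

These are results about noise tolerance. The exponent in our running time is large, and the algorithm is much slower than s-ASI.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
 & Method & Randomized & Noise allowed\\
\midrule
\cite{aghkt} & rank-1 power & yes & $\|\Phi\|_\op\lesssim\lambda_R/d$\\
\cite{agj} & SVD start, rank-1 ALS & yes & $\|\Phi\|_\op\lesssim\lambda_R/\sqrt d$, up to logarithms\\
\cite{wa} & rank-1 power & yes & $\|\Phi\|_\op\lesssim\lambda_R/\sqrt R$ and $\lambda_i\eta_i\lesssim\lambda_R/d$\\
\cite{mss} & sum of squares, unit weights & yes & spectral norm of the unfolding of $\Phi$ is $\lesssim1$\\
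\cite{hly} & s-ASI & yes & \eqref{eq:hly}, in particular $\|\Phi\|_\op\lesssim(\lambda_r-\lambda_{r+1})/\sqrt d$\\
\midrule
Thm.~\ref{thm:list} & Algorithm~\ref{alg:main}, list & no & $\eta_i^{1/2-\gamma}\varphi_i^{1/2+\gamma}\lesssim1$, any $\|\Phi\|_\op$\\
Thm.~\ref{thm:top} & Algorithm~\ref{alg:main}, top $r$ & no & $\eta_i^{1/2-\gamma}\varphi_i^{1/2+\gamma}\lesssim1$, $\|\Phi\|_\op\le\lambda_r/10$\\
\bottomrule
\end{tabular}
\caption{Worst-case noise conditions for efficient decomposition. The results of \cite{aghkt,wa,mss} are stated for symmetric tensors.}\label{tab}
\end{table}

\section{Related Work}

\paragraph{Rank-1 methods} The robust power method~\cite{aghkt} and alternating rank-one updates~\cite{agj} need a noise norm that decays polynomially with $d$. The closest precedent for a local condition is due to Wang and Anandkumar~\cite[Section 2]{wa}. They need slices of operator norm $O(\lambda_R/d)$ together with $\|\Phi\|_\op=O(\lambda_R/\sqrt R)$. We weaken both requirements. Mu, Hsu and Goldfarb~\cite{mhg} and Auddy and Yuan~\cite{ay} prove perturbation bounds that are free of gaps and of the dimension. These bounds determine the right accuracy, but they presuppose a tensor approximation that is not known to be efficiently computable under their hypotheses.

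\paragraph{Rank-$r$ methods} Simultaneous power iteration~\cite{wl}, orthogonalized ALS~\cite{sv} and s-ASI~\cite{hly} keep their estimates apart by QR factorization. The initializations in~\cite{wl,hly} use the leading eigenvectors of a $d\times d$ matrix, which is where spectral gaps enter. We refine many candidates in parallel and select among them afterwards.

\paragraph{Sum-of-squares and spectral methods} To our knowledge, the strongest previous polynomial-time guarantee in terms of a standard norm of a worst-case third-order noise tensor is~\cite[Theorem 1.1]{mss}. It tolerates an unfolding of small constant spectral norm, which means that \emph{every} slice has small constant Frobenius norm. One may also use a sum-of-squares relaxation of $\|\Phi\|_\op$ there. Both conditions are global. Schramm and Steurer~\cite{ss} give fast algorithms of this kind for order four.

\paragraph{Tensor PCA} For one component and i.i.d.\ standard Gaussian noise~\cite{mr}, efficient recovery is possible once $\lambda$ is of order $d^{3/4}$, up to logarithms~\cite{hss}. The tensor PCA conjecture says that no smaller exponent is possible in polynomial time; see~\cite{kwb} for evidence.

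\paragraph{Lifting methods} Lifts to symmetric tensor powers have been used for tensor PCA~\cite{wem,hastings}, for rank-one matrices in generic subspaces~\cite{jlv}, and for separability problems~\cite{jwx}. Grading such a lift by the number of factors orthogonal to a fixed vector is standard for Bose gases~\cite{lnss}, as is proving decay along the grading~\cite{mp}. We apply this idea to a whole spectral subspace, near a maximum that is only local. Our rounding step fits a vector to logarithmically many measurements, in the spirit of Aaronson~\cite{aar}, and is made deterministic by the matrix expander Chernoff bound~\cite{glss}.

\section{Tensor \& Spectral Preliminaries}

Throughout, $d\ge2$, $\gamma\in(0,\frac12]$ and $\epsilon\in(0,\frac14]$. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants, which do not depend on $\gamma$. The Euclidean and spectral norms are written $\|\cdot\|$, and $\|\Phi\|_\op$ is the maximum of $\Phi(x,y,z)$ over unit vectors. We identify $y\otimes y'$ with $yy'^\top$. Costs count exact real arithmetic operations, with symmetric eigendecomposition as a primitive of cubic cost.

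\paragraph{Slices} Put $T_1(x)=\hT(x,I,I)$, $T_2(y)=\hT(I,y,I)$ and $T_3(z)=\hT(I,I,z)$, with rows indexed by the earlier free mode. Thus $T_2(y)z=T_3(z)y=\hT(I,y,z)$. The Gram matrix $G_j$ of mode $j$ is defined by $v^\top G_jv=\|T_j(v)\|_\fro^2$. For an orthogonal projector $P$ on $\R^d$, define a linear map on $\R^d\otimes\R^d$ by
\[
\N_P(y\otimes y')=T_2(y)\,P\,T_2(y')^\top .\qquad\text{Its adjoint is}\quad \N_P^\top(x\otimes x')=T_1(x)\,P\,T_1(x')^\top .
\]

\paragraph{Spectral projectors} An \emph{upper} (or \emph{lower}) projector of a symmetric matrix projects onto its eigenspaces with eigenvalue at least (or at most) some threshold. A $D\times D$ matrix has at most $D+1$ of each kind, so an algorithm can try them all. We write $\Sym_n$ for the projector onto the symmetric subspace of $(\R^d)^{\otimes n}$.

\paragraph{Similarity of terms} A \emph{term} is a tuple $q=(\lambda,a,b,c)$ consisting of a weight $\lambda>0$ and three unit vectors. For $q'=(\mu,x,y,z)$ let
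\[
\dist(q,q')=\min_{\substack{s_1,s_2,s_3=\pm1\\ s_1s_2s_3=1}}\max\big\{|\log(\mu/\lambda)|,\ \|a-s_1x\|,\ \|b-s_2y\|,\ \|c-s_3z\|\big\}.
\]
This satisfies the triangle inequality. We call $q$ and $q'$ \emph{aligned} if $|\ip ax|$, $|\ip by|$ and $|\ip cz|$ are all at least $\frac12$. Terms at distance at most $1$ are aligned.

\section{Locally Noisy Tensor Decomposition Model}

Let $\hT$ be any tensor. The residual slices of a term $q=(\lambda,a,b,c)$ are
\[
E_1=T_1(a)-\lambda bc^\top,\qquad E_2=T_2(b)-\lambda ac^\top,\qquad E_3=T_3(c)-\lambda ab^\top .
\]
Put $\eta(q)=\max_j\|E_j\|/\lambda$ and $\varphi(q)=\max_j\|E_j\|_\fro/\lambda$, so that $\eta\le\varphi\le\sqrt d\,\eta$.

\begin{definition}[$\gamma$-Isolated Term]\label{def:iso}
A term $q$ is $\gamma$-isolated in $\hT$ if $\eta(q)^{1/2-\gamma}\varphi(q)^{1/2+\gamma}\le c_0$. Here $c_0>0$ is a sufficiently small absolute constant. For $\gamma=\frac12$ the condition reads $\varphi(q)\le c_0$.
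\end{definition}

An isolated term has $\eta(q)\le c_0$. In model~\eqref{eq:model}, the residual slices of $q_i=(\lambda_i,a_i,b_i,c_i)$ are exactly $\Phi(a_i,I,I)$, $\Phi(I,b_i,I)$ and $\Phi(I,I,c_i)$, whatever the other weights are.

\subsection{Difficulty of Decomposition under Local Noise}

Adding any tensor in $a^\perp\otimes b^\perp\otimes c^\perp$ to $\hT$ leaves $q$ isolated. This causes two problems. (1) The leading eigenvectors of $G_j$, and the leading singular vectors of a typical slice, can be unrelated to $q$. Even an exact best rank-one approximation need not find $q$. (2) An ALS step from $(y,z)$ contains the error $\hT(I,y-b,z-c)$, which can be arbitrarily large. Plain ALS therefore has no basin of attraction of guaranteed size.

\section{Simultaneous Decomposition under Local Noise}

We prove the guarantee in two steps. \textbf{(1)} A corrected form of ALS converges quadratically from any start within a fixed constant distance of an isolated term. \textbf{(2)} A list of polynomial size contains such a start for every isolated term. Algorithm~\ref{alg:main} combines the two steps and removes duplicates. In it, $\kappa\le1/72$ is a small absolute constant.

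\begin{algorithm}[ht]
\caption{Slice-Corrected ALS}\label{alg:main}
\begin{algorithmic}[1]
\Require $\hT$, $\gamma$, $\epsilon$
\State Compute lists $\mathcal L_1,\mathcal L_2,\mathcal L_3$ by Algorithm~\ref{alg:init}, permuting the modes for $\mathcal L_1$ and $\mathcal L_3$
\State $\mathcal L_0\gets\{\sqrt\sigma:\ \sigma\text{ is a positive singular value of }\N_I\}$, \ $K\gets\lceil\log_2\log_2\frac1{c_0\epsilon}\rceil$
\For{all $q'\in\mathcal L_0\times\mathcal L_1\times\mathcal L_2\times\mathcal L_3$, in parallel}
\State Repeat $q'\gets\textsf{ALS}(\textsf{Correct}(q'))$ $K$ times, then set $q'\gets\textsf{Correct}(q')$
\State Discard $q'$ if a zero vector had to be normalized, or if $\eta(q')>\kappa$
\EndFor
\State Scan the remaining terms by increasing $\eta$, keeping each one that is not aligned with a kept term
\State \Return the kept terms, by decreasing weight
\end{algorithmic}
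\end{algorithm}

\subsection{Slice-Corrected ALS under a Sufficient Initialization Condition}

Let $q'=(\mu,x,y,z)$. The operation \textsf{Correct} finds a vector $w$ that minimizes the convex function
\begin{equation}\label{eq:correct}
\|T_3(w)-\mu xy^\top\|+\mu\|w-z\|
\end{equation}
within a factor $2$, and replaces $z$ by $w/\|w\|$. It treats $x$ and $y$ in the same way and keeps $\mu$. The operation \textsf{ALS} replaces $x,y,z$ by the normalizations of $\hT(I,y,z)$, $\hT(x,I,z)$, $\hT(x,y,I)$, and replaces $\mu$ by $\|\hT(I,y,z)\|$. Within each operation, all updates use the old values.

Correction need not bring $z$ closer to $c$. It makes the slice $T_3(z)$ close to $T_3(c)$, and this is enough to control the error term of the next ALS step.

\begin{theorem}[Conditional Convergence]\label{thm:local}
There is an absolute constant $\xi>0$ with the following property. Let $\hT$ be arbitrary, let $\eta(q)\le\xi^2$, and suppose the sufficient initialization condition $\dist(q',q)\le\xi$ holds. Then line 4 of Algorithm~\ref{alg:main} turns $q'$ into a term $q^*$ with
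\[
\dist(q^*,q)+\eta(q^*)\le C\big(\eta(q)+2^{-2^K}\big).
\]
On every input, each operation costs $d^{O(1)}$.
\end{theorem}

The proof is in Appendix~\ref{app:local}.

\subsection{Sufficient Initialization: Lifted Slices $+$ Joint Eigenvalues}

Algorithm~\ref{alg:init} builds the candidates for the second mode. Its parameter $M$ is a large absolute integer. For a matrix $Q$ on $(\R^d)^{\otimes(n-1)}\otimes\R^d$, we write $Q_{ij}=(I\otimes e_i^\top)Q(I\otimes e_j)$.

\begin{algorithm}[ht]
\caption{Lifted Slice Initialization}\label{alg:init}
\begin{algorithmic}[1]
\Require $\hT$, $\gamma$
\State $n\gets4(1+\lceil16/\gamma\rceil)$, \ $\mathcal L_2\gets\emptyset$
\For{all lower projectors $P_2$ of $G_2$, $P_3$ of $G_3$, and upper projectors $W$ of $\N_I^\top\N_I$, $W'$ of $\N_{P_3}^\top\N_{P_3}$}
\State $X\gets(P_2\otimes P_2)W(P_2\otimes P_2)$, \ $Y\gets(P_2\otimes P_2)W'(P_2\otimes P_2)$
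\State $H\gets\Sym_n(X\otimes I)\Sym_n$ \Comment{$X$ acts on the first two factors}
\For{all upper projectors $\Pi$ of $H$}
\State $Q\gets(I\otimes Y)\Pi(I\otimes Y)$ \Comment{$Y$ acts on the last two factors}
\State Run Algorithm~\ref{alg:joint} with parameter $M$ on the $d^2$ matrices $S_{ij}=\frac12(Q_{ij}+Q_{ji})$
\State For each output $Z\in\R^{d\times d}$, add $\pm$ a top unit eigenvector of $Z+Z^\top$ to $\mathcal L_2$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sufficient Initialization]\label{thm:init}
The lists in Algorithm~\ref{alg:main} are computed at cost $d^{O(1/\gamma)}$. Every $\gamma$-isolated term is within distance $\xi$ of a member of $\mathcal L_0\times\mathcal L_1\times\mathcal L_2\times\mathcal L_3$.
\end{theorem}

\section{Lifted Slice Initialization}\label{sec:init}

Theorem~\ref{thm:init} follows from three lemmas, which are proved in Appendix~\ref{app:init}.

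\subsection{Performance of the Slice Filters}

The initialization of~\cite{hly} diagonalizes $G_1$, which is the image of the identity matrix under $\N_I$. We use the singular subspaces of the map $\N_I$ itself. Passing to projectors discards the magnitude of the uncontrolled part of $\hT$ and preserves the structure near $b$.

\begin{lemma}[Bounded Filters]\label{lem:filter}
Let $q=(\lambda,a,b,c)$ be $\gamma$-isolated, and put $\theta=\sqrt{c_0}\,\max\{1,\varphi(q)\}^{-\gamma}$. Then $\N_I$ has a singular value within $4\theta^2\lambda^2$ of $\lambda^2$. For some choice in line 2 of Algorithm~\ref{alg:init}, we have $0\preceq X,Y\preceq I$, the matrix $X$ commutes with the swap of the two factors, and for all unit vectors $y$,
\begin{align}
\|X(b\otimes y)-\ip by\,b\otimes b\|&\le11\theta,\tag{F1}\label{F1}\\
\|Y(b\otimes b)-b\otimes b\|&\le11\theta,\tag{F2}\label{F2}\\
\textstyle\sum_{l=1}^d\|Y(y\otimes e_l)\|^2&\le\theta^{-7/\gamma}.\tag{F3}\label{F3}
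\end{align}
\end{lemma}

\subsection{Performance of the Symmetric Lift}

Property~\eqref{F1} controls one direction $y$ at a time. The next lemma, which is the main step, produces an error that is small even after summation over all directions. The number of tensor factors it needs does not depend on $d$.

\begin{lemma}[From Operator Norm to Frobenius Norm]\label{lem:lift}
Let $X,Y,b,\theta$ be as in Lemma~\ref{lem:filter}. There are a unit vector $v$ with $\|v-b\|=O(\sqrt\theta)$ and an upper projector $\Pi$ of $H$ for which
\[
\sum_{i,j=1}^d\big\|(S_{ij}-v_iv_jI)\,v^{\otimes(n-1)}\big\|^2=O(\theta).
\]
\end{lemma}

\subsection{Performance of Joint Eigenvalue Listing}

By Lemma~\ref{lem:lift}, the entries of $vv^\top$ form an approximate joint eigenvalue of the matrices $S_{ij}$. These matrices may be far from commuting. Nevertheless, all their approximate joint eigenvalues of unit length can be listed.

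\begin{algorithm}[ht]
\caption{Joint Eigenvalue Listing}\label{alg:joint}
\begin{algorithmic}[1]
\Require symmetric $S_1,\dots,S_p\in\R^{D\times D}$, integer $M\ge1$
\State Build a $4$-wise independent family $\Omega$ of vectors in $\{\pm1\}^p$, and an expander on $\Omega$ \Comment{Appendix~\ref{app:joint}}
\State For $g\in\Omega$, let $B_g$ be $\sum_jg_jS_j$ with its eigenvalues clipped to $[-M,M]$
\State $\ell\gets\lceil CM^8\log(2D)\rceil$, \ $\Gamma\gets[-M,M]\cap M^{-1}\mathbb Z$
\For{all walks $(g^1,\dots,g^\ell)$ on the expander and all $(t_1,\dots,t_\ell)\in\Gamma^\ell$}
\State $w\gets$ a bottom unit eigenvector of $\sum_i(B_{g^i}-t_iI)^2$
\State Output $\E_{g\in\Omega}\big[(w^\top B_gw)\,g\big]$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Joint Eigenvalues]\label{lem:joint}
For fixed $M$, Algorithm~\ref{alg:joint} has cost polynomial in $p$ and $D$. If unit vectors $z\in\R^p$ and $u\in\R^D$ satisfy $\sum_j\|(S_j-z_jI)u\|^2\le M^{-2}$, then some output is within $6/M$ of $z$.
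\end{lemma}

\section{Robustness of the Convergence Result}\label{sec:robust}

We can now state the main results. The proofs are in Appendix~\ref{app:main}.

\begin{theorem}[Recovery of All Isolated Terms]\label{thm:list}
Algorithm~\ref{alg:main} is deterministic and has cost $d^{O(1/\gamma)}\log\log\frac1\epsilon$. For every $\hT\in\R^{d\times d\times d}$ and every $\gamma$-isolated term $q$, exactly one returned term $q^*$ is aligned with $q$, and
\[
\dist(q^*,q)\le\epsilon+C\eta(q).
\]
\end{theorem}

\begin{definition}[$(\gamma,r)$-Bounded Noise Condition]\label{def:noise}
In model~\eqref{eq:model}, let $\mathcal I=\{i:\lambda_i\ge\lambda_r/2\}$. The noise is $(\gamma,r)$-bounded if $\|\Phi\|_\op\le\lambda_r/10$ and $q_i$ is $\gamma$-isolated for every $i\in\mathcal I$.
\end{definition}

\begin{theorem}[Top-$r$ Recovery Guarantee]\label{thm:top}
Suppose the noise is $(\gamma,r)$-bounded, and put $\epsilon_j=\epsilon+C\eta(q_j)$. Then Algorithm~\ref{alg:main} returns at least $r$ terms. For the first $r$ of them, $q_1^*,\dots,q_r^*$, there is an injection $\pi:\{1,\dots,r\}\to\mathcal I$ with
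\[
\dist(q_i^*,q_{\pi(i)})\le\epsilon_{\pi(i)}\qquad\text{and}\qquad|\log(\lambda_{\pi(i)}/\lambda_i)|\le2\max_{j\in\mathcal I}\epsilon_j .
\]
If $\log(\lambda_i/\lambda_j)>\epsilon_i+\epsilon_j$ for all $i\le r$ and all $j\in\mathcal I$ with $j>i$, then $\pi(i)=i$ for all $i$.
\end{theorem}

\begin{remark}[Global conditions]
Condition~\eqref{eq:hly} with $\delta_0\le c_0$ gives $\varphi(q_i)\le c_0$ and $\eta(q_i)\le\epsilon/\sqrt r$ on $\mathcal I$, so the noise is $(\frac12,r)$-bounded. It is also $(\frac12,r)$-bounded if the three unfoldings of $\Phi$ have spectral norm at most $c_0\lambda_r/2$. If only $\|\Phi\|_\op$ is known, then $\varphi\le\sqrt d\,\eta$ shows that $\|\Phi\|_\op\le\frac{c_0}2\lambda_r\,d^{-1/4-\gamma/2}$ suffices.
\end{remark}

\begin{remark}[Optimality]
(1) The error $O(\eta)$ is unavoidable. The tensor $a'\otimes b\otimes c$ is also an observation of $a\otimes b\otimes c$ with $\eta=\varphi=\|a-a'\|$.

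(2) Identifying the top $r$ requires $\|\Phi\|_\op=O(\lambda_r)$. If $R<d$, take $\Phi=2\lambda_r\,a\otimes b\otimes c$ with $a,b,c$ orthogonal to all factors of their modes. All noise slices through the components vanish, but $\hT$ is also a noiseless instance with different top $r$ components.

(3) For one component and standard Gaussian noise, with high probability $\eta=O(\sqrt d/\lambda)$, $\varphi=O(d/\lambda)$ and $\|\Phi\|_\op=O(\sqrt d)$. A polynomial-time version of Theorem~\ref{thm:top} for a fixed $\gamma\in(-\frac12,0)$ would thus solve tensor PCA at $\lambda=O(d^{3/4+\gamma/2})$, contrary to the conjecture. At the endpoint, taking $\gamma=\min\{\frac12,1/\log d\}$ shows that $\sqrt{\eta\varphi}\le c_0/2$ suffices with exponent $O(\log d)$.
\end{remark}

\begin{remark}[Non-orthogonal components]
Let $\hT=\sum_j\lambda_ja_j\otimes b_j\otimes c_j$ have any number of terms, with largest weight $\lambda_1$ and factor matrices of spectral norm at most $\beta$. Suppose term $i$ has inner products at most $\rho$ in absolute value with all other terms, in each mode. From $E_3=\sum_{j\ne i}\lambda_j\ip{c_j}{c_i}a_jb_j^\top$ and its analogues, $\eta(q_i)\le\beta^2\rho\lambda_1/\lambda_i$ and $\varphi(q_i)\le\beta^2\lambda_1/\lambda_i$. So Theorem~\ref{thm:list} applies when $\beta^2\rho^{1/2-\gamma}\lambda_1/\lambda_i\le c_0$.
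\end{remark}

Local and global noise differ already for sampling error. Among $N$ samples of length about $\sqrt d$, a single one contributes a rank-one term of size $d^{3/2}/N$ to the empirical third moment. Its contribution to a fixed slice is typically smaller by a factor $\sqrt d$.

\begin{proposition}[Empirical Moments]\label{prop:sample}
Let $x,y,z$ be random vectors with $\E[x\otimes y\otimes z]=\T$ as in~\eqref{eq:model}. Suppose each of their projections onto a unit vector has $L^{18}$ norm at most $\sigma$. Let $\hT$ be the average of $N$ independent copies of $x\otimes y\otimes z$, and fix $i$. If $N\ge C(\sigma^3/\lambda_i)^2d^{3/2+\gamma}\log^2d$, then with probability at least $0.99$ the term $q_i$ is $\gamma$-isolated and $\eta(q_i)=O\big((\sigma^3/\lambda_i)\sqrt{d/N}\log d\big)$.
\end{proposition}

\section{Conclusion}

A component of a third-order tensor can be recovered efficiently and deterministically under a dimension-free condition on its own three slices. A bound on the rest of the noise is needed only to decide which of the recovered terms belong to the signal, and a constant bound suffices for that. It remains open whether the endpoint $\gamma=0$ can be reached in polynomial time, and whether the same tolerance is possible at a practical cost.

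\newpage
\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

The constants are chosen in the following order: first $\xi$ and $\kappa$, then $M$, and finally $c_0$. No constant implied by $O(\cdot)$ in an error bound depends on these four. Rescaling $\hT$ rescales all weights and changes nothing else, so we may normalize any one weight to $1$.

\section{Conditional Convergence: Proof of Theorem~\ref{thm:local}}\label{app:local}

Let $q=(1,a,b,c)$ and $\eta=\eta(q)$. Let the current term $(\mu,x,y,z)$ be at distance $e$ from $q$, and suppose that $\zeta=e+\eta$ is below a small absolute constant. Flipping two signs of $q$ if necessary, we may assume that $x,y,z$ are within $e$ of $a,b,c$.

\paragraph{Correction} We have $\mu=1+O(e)$ and $\|\mu xy^\top-ab^\top\|=O(e)$. Hence~\eqref{eq:correct} has value $O(\zeta)$ at $w=c$. The computed $w$ therefore satisfies $\|w-c\|=O(\zeta)$ and $\|T_3(w)-ab^\top\|=O(\zeta)$. Since $\|w\|=1+O(\zeta)$, the normalized vector $\tilde z$ satisfies
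\begin{equation}\label{eq:corrected}
\|\tilde z-c\|=O(\zeta),\qquad\|T_3(\tilde z)-ab^\top\|=O(\zeta).
\end{equation}
The same holds in the other modes. So the corrected term $\tilde q=(\mu,\tilde x,\tilde y,\tilde z)$ satisfies
\begin{equation}\label{eq:res}
\dist(\tilde q,q)+\eta(\tilde q)=O(\zeta).
\end{equation}

\paragraph{ALS step} Write $\hT(I,\tilde y,\tilde z)=T_2(b)\tilde z+T_3(\tilde z)(\tilde y-b)$. The first summand is within $\eta$ of $\ip c{\tilde z}a$. By~\eqref{eq:corrected}, the second is within $O(\zeta^2)$ of $\ip b{\tilde y-b}a$. Since all four vectors $b,c,\tilde y,\tilde z$ have unit length, $\ip c{\tilde z}=1-O(\zeta^2)$ and $\ip b{\tilde y-b}=O(\zeta^2)$. Thus
\[
\|\hT(I,\tilde y,\tilde z)-a\|=O(\eta+\zeta^2),
\]
and likewise in the other modes. The distance $e_t$ after $t$ rounds therefore obeys $e_{t+1}\le C_1(e_t^2+\eta)$, as long as $e_t+\eta$ is small.

Choose $\xi\le1/(4C_1)$ so that this recursion is valid whenever $e_t+\eta\le2\xi$. Induction gives
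\[
e_t\le\max\Big\{2C_1\eta,\ \frac{(2C_1\xi)^{2^t}}{2C_1}\Big\}\le\xi .
\]
So $e_K=O(\eta+2^{-2^K})$. Applying~\eqref{eq:res} to the last correction proves the error bound.

\paragraph{Cost} The pairs $\mathbf v=(T_3(w)-\mu xy^\top,\ \mu(w-z))$ form an affine subspace of $\R^{d\times d}\times\R^d$, and $\mathbf v$ determines $w$. The objective~\eqref{eq:correct} is a norm $f(\mathbf v)$ satisfying $|\mathbf v|/\sqrt d\le f(\mathbf v)\le\sqrt2|\mathbf v|$, where $|\cdot|$ is the Euclidean norm. Compute the point $\mathbf v_0$ of the subspace that minimizes $|\cdot|$. If $\mathbf v_0=0$, it is optimal. Otherwise let $\mathbf v_*$ be a minimizer of $f$, with value $f_*$. Then
\[
|\mathbf v_*-\mathbf v_0|\le|\mathbf v_*|\le\sqrt d\,f_*,\qquad|\mathbf v_0|/\sqrt d\le f_*\le\sqrt2\,|\mathbf v_0| .
\]
Run $t$ steps of projected subgradient descent from $\mathbf v_0$ with step size $h=|\mathbf v_0|/(2\sqrt d)$. Subgradients have length at most $\sqrt2$, so the best value found is at most $f_*+df_*^2/(2th)+h$. This is at most $2f_*$ for $t=\lceil3d^{3/2}\rceil$. Each step needs one top singular pair and one projection. \qed

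\section{Initialization: Proof of Theorem~\ref{thm:init}}\label{app:init}

\subsection{Proof of Lemma~\ref{lem:filter}}

Normalize $\lambda=1$, and write $\bar\varphi=\max\{1,\varphi\}$. We may assume $\theta\le\frac18$. We first note that
\begin{equation}\label{eq:theta}
\eta\bar\varphi\le\theta^2,\qquad\bar\varphi\le\theta^{-1/\gamma}.
\end{equation}
For $\varphi\le1$, the first inequality is $\eta\le c_0$. For $\varphi>1$, Definition~\ref{def:iso} gives $\eta\varphi\le c_0^2(\eta/\varphi)^{2\gamma}\le c_0\varphi^{-2\gamma}$. The second inequality follows from the definition of $\theta$.

\paragraph{Choice of $P_2$ and $P_3$} Put $L=2\bar\varphi/\theta$, so that $\eta L\le2\theta$. For $j=2,3$, let $P_j$ be the lower projector of $G_j$ with threshold $L^2$. Both $\|T_2(b)\|_\fro$ and $\|T_3(c)\|_\fro$ are at most $1+\varphi\le\theta L$. Hence
\begin{equation}\label{eq:light}
\|b-P_2b\|\le\theta,\qquad\|c-P_3c\|\le\theta,\qquad\|T_2(P_2y)\|_\fro\le L\|y\|.
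\end{equation}

\paragraph{Choice of $W$ and $W'$} Let $P\in\{I,P_3\}$. Substituting $T_2(b)=ac^\top+E_2$ gives
\[
\N_P(b\otimes b)=\|Pc\|^2aa^\top+a(E_2Pc)^\top+(E_2Pc)a^\top+E_2PE_2^\top .
\]
Its Frobenius distance from $aa^\top$ is at most $\theta^2+2\eta+\eta\varphi\le4\theta^2$. The same computation applies to the adjoint, with $T_1(a)=bc^\top+E_1$. Thus
\begin{equation}\label{eq:pair}
\|\N_P(b\otimes b)-a\otimes a\|\le4\theta^2,\qquad\|\N_P^\top(a\otimes a)-b\otimes b\|\le4\theta^2.
\end{equation}
So the symmetric matrix $\left(\begin{smallmatrix}0&\N_I\\ \N_I^\top&0\end{smallmatrix}\right)$ moves the unit vector $(a\otimes a,\,b\otimes b)/\sqrt2$ by at most $4\theta^2$. It therefore has an eigenvalue within $4\theta^2$ of $1$, which proves the claim about singular values.

Let $\alpha$ and $\beta$ be the lengths of the parts of $a\otimes a$ and $b\otimes b$ in the left and right singular subspaces of $\N_P$ with singular values below $\frac12$, kernels included. Projecting~\eqref{eq:pair} gives $\alpha\le\beta/2+4\theta^2$ and $\beta\le\alpha/2+4\theta^2$. Hence $\beta\le8\theta^2\le\theta$. Take $W$ and $W'$ to be the upper projectors with threshold $\frac14$. Then each of them moves $b\otimes b$ by at most $\theta$, and for all $\psi$,
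\begin{equation}\label{eq:dom}
\|W\psi\|\le2\|\N_I\psi\|,\qquad\|W'\psi\|\le2\|\N_{P_3}\psi\|.
\end{equation}
Clearly $0\preceq X,Y\preceq I$. The map $\N_I$ commutes with the swap, so $W$ and $X$ do too. By~\eqref{eq:light}, $P_2\otimes P_2$ moves $b\otimes b$ by at most $2\theta$. This gives~\eqref{F2}, with $5\theta$ in place of $11\theta$.

\paragraph{Proof of~\eqref{F1}} Let $y'=P_2y$. Since $T_2(y')c=T_3(c)y'=\ip b{y'}a+E_3y'$, we have
\[
\N_I(b\otimes y')=\ip b{y'}\,aa^\top+a(E_3y')^\top+E_2T_2(y')^\top .
\]
The last two summands have Frobenius norms at most $\eta$ and $\eta L$. With~\eqref{eq:pair}, this gives
\[
\|\N_I(b\otimes y'-\ip b{y'}\,b\otimes b)\|\le\theta^2+2\theta+4\theta^2\le3\theta .
\]
By~\eqref{eq:dom}, $\|W(b\otimes y')-\ip b{y'}\,b\otimes b\|\le7\theta$. Replacing the input $b\otimes y'$ by $P_2b\otimes y'$ adds $\theta$. Applying the outer $P_2\otimes P_2$ adds $2\theta$. Replacing $\ip b{y'}$ by $\ip by$ adds $\theta$. The total is $11\theta$.

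\paragraph{Proof of~\eqref{F3}} Again let $y'=P_2y$. Composing a linear map with $P_2$ does not increase its Frobenius norm. Also $\sum_lT_2(e_l)^\top T_2(e_l)=G_3$. So~\eqref{eq:dom} and~\eqref{eq:light} give
\[
\sum_l\|Y(y\otimes e_l)\|^2\le4\sum_l\|T_2(y')P_3T_2(e_l)^\top\|_\fro^2
=4\operatorname{tr}\big(T_2(y')P_3G_3P_3T_2(y')^\top\big)\le4L^4 .
\]
By~\eqref{eq:theta} and $\gamma\le\frac12$, we have $L\le2\theta^{-3/(2\gamma)}$. Hence $4L^4\le64\,\theta^{-6/\gamma}\le\theta^{-7/\gamma}$. \qed

\subsection{Proof of Lemma~\ref{lem:lift}}

For a unit vector $v$, expand $(\R^d)^{\otimes2}=(\R v\oplus v^\perp)^{\otimes2}$. Let $J_i^v$, for $i=0,1,2$, project onto the part with exactly $i$ factors in $v^\perp$.

\paragraph{Step 1: moving to a critical point} By~\eqref{F1} and the swap symmetry, $\|X(J_0^b+J_1^b)-J_0^b\|=O(\theta)$. Since $X$ is symmetric, it follows that $\|X-J_0^b-J_2^bXJ_2^b\|=O(\theta)$. Put $f(x)=\ip{x\otimes x}{X(x\otimes x)}$. For a unit vector $x$ with $t=1-\ip xb^2\le\frac12$,
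\[
f(x)\le(1-t)^2+t^2+O(\theta)\le1-t+O(\theta).
\]
On the other hand, $f(b)\ge1-11\theta$. So a maximizer $v$ of $f$ on the spherical cap $\ip xb\ge1/\sqrt2$ satisfies $\|v-b\|=O(\sqrt\theta)$. It lies in the interior of the cap, so $\ip{v\otimes y}{X(v\otimes v)}=0$ for all $y\perp v$.

Since $X$ and $Y$ are contractions, \eqref{F1} and~\eqref{F2} hold with $v$ in place of $b$, and with $\tau=C\sqrt\theta$ in place of $11\theta$. For small $c_0$ we have $48\tau\le\theta^{1/4}<1$. Write $J_i=J_i^v$ and $\omega=f(v)$. We have shown that
\begin{equation}\label{eq:blocks}
1-\tau\le\omega\le1,\qquad J_1XJ_0=0,\qquad\|J_2XJ_0\|\le\tau,\qquad\|XJ_1\|\le2\tau .
\end{equation}

\paragraph{Step 2: the blocks of $H$} Split the symmetric subspace as $V_0\oplus\dots\oplus V_n$, where $V_m$ consists of the symmetric tensors with exactly $m$ factors in $v^\perp$. Let $H_{mm'}:V_{m'}\to V_m$ be the blocks of $H$. Below, $X$ and $J_i$ act on the first two factors.

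By symmetry, a unit vector $\psi\in V_m$ has equal mass on the $\binom nm$ placements of its $v^\perp$ factors. So the numbers $p_i=\|J_i\psi\|^2$ sum to $1$ and satisfy
\[
p_1=\frac{2m(n-m)}{n(n-1)},\qquad p_2=\frac{m(m-1)}{n(n-1)}\le\Big(\frac mn\Big)^2 .
\]
For $\psi'\in V_{m'}$, the inner product $\ip{J_{i'}\psi'}{XJ_i\psi}$ vanishes unless $m'-i'=m-i$, because $X$ does not act on the last $n-2$ factors.

Let $1\le m\le n/2$, so that $p_1\ge m/n$. By~\eqref{eq:blocks},
\[
\ip\psi{H\psi}\le\omega p_0+2\tau p_1+p_2=\omega-(\omega-2\tau)p_1+(1-\omega)p_2\le\omega-(1-4\tau)\frac mn .
\]
Hence
\begin{equation}\label{eq:diag}
H_{mm}\preceq\Big(\omega-\frac{3m}{4n}\Big)I\qquad(1\le m\le n/2).
\end{equation}
Now let $m'>m\ge0$. Since $J_1XJ_0=0$, only the summand with $i'=2$ and $i=2-(m'-m)$ can contribute to $\ip{\psi'}{H\psi}$. Also $\|J_2\psi'\|\le(m'/n)\|\psi'\|$. Therefore
\begin{equation}\label{eq:off}
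H_{mm'}=0\ \text{ if }|m-m'|>2,\qquad\|H_{mm'}\|\le\frac{2\tau\max\{m,m'\}}n\ \text{ if }m\ne m',\qquad H_{10}=0.
\end{equation}

\paragraph{Step 3: the upper subspace nearly avoids $V_1$ and $V_2$} Let $\Pi$ be the upper projector of $H$ with threshold $\omega-\frac1{4n}$. This threshold is positive, so the range of $\Pi$ consists of symmetric tensors. By~\eqref{eq:off}, $\|(H-\omega I)v^{\otimes n}\|\le4\tau/n$. Consequently
\begin{equation}\label{eq:vac}
\|\Pi v^{\otimes n}-v^{\otimes n}\|\le16\tau .
\end{equation}
Write $\Pi=\Psi\Psi^\top$, where the columns of $\Psi$ are orthonormal eigenvectors of $H$. Then $H\Psi=\Psi\Theta$ for a diagonal matrix $\Theta\succeq(\omega-\frac1{4n})I$. Let $\Psi_m$ be $\Psi$ followed by the projection onto $V_m$.

Put $k=\lceil\theta^{-7/\gamma}\rceil\le\theta^{-8/\gamma}$. Let $\|A\|_{(k)}$ be the Euclidean length of the $k$ largest singular values of $A$, padded with zeros if necessary. This is a unitarily invariant norm, and $\|A'AA''\|_{(k)}\le\|A'\|\,\|A\|_{(k)}\|A''\|$. Define $\nu_m=\|\Psi_m\|_{(k)}$. Then $\nu_m\le\sqrt k$ for all $m$, and $\nu_0\le1$ because $V_0$ is a line.

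For $1\le m\le n/2$, the eigenvector equation reads
\[
\Psi_m\Theta-H_{mm}\Psi_m=U_m,\qquad\text{where }U_m=\sum_{0<|m'-m|\le2}H_{mm'}\Psi_{m'} .
\]
By~\eqref{eq:diag}, the spectrum of $\Theta$ lies above that of $H_{mm}$ by at least $\frac{3m-1}{4n}\ge\frac m{2n}$. So
\[
\Psi_m=\int_0^\infty e^{tH_{mm}}\,U_m\,e^{-t\Theta}\,dt\qquad\text{and}\qquad\nu_m\le\frac{2n}m\|U_m\|_{(k)} .
\]
The sum $U_m$ has at most four summands, and by~\eqref{eq:off} each block in it has norm at most $6\tau m/n$. This gives
\begin{equation}\label{eq:rec}
\nu_m\le48\tau\max_{0<|m'-m|\le2}\nu_{m'}\qquad(1\le m\le n/2).
\end{equation}

Recall that $n=4s$ with $s=1+\lceil16/\gamma\rceil$. Start at $m\in\{1,2\}$ and apply~\eqref{eq:rec} repeatedly, each time moving to a maximizing index. Stop on reaching the index $0$, or after $s$ applications. The $j$th application takes place at an index at most $2j\le n/2$, so it is valid. Since $(48\tau)^{s-1}\le\theta^{4/\gamma}\le1/\sqrt k$, we obtain
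\begin{equation}\label{eq:nu}
\max\{\nu_1,\nu_2\}\le\max\{48\tau,\ (48\tau)^s\sqrt k\}=48\tau .
\end{equation}

\paragraph{Step 4: summing over all directions} Let $u=v^{\otimes(n-1)}$, and define the linear map
\[
\Delta y=Q(u\otimes y)-\ip vy\,v^{\otimes n}.
\]
By~\eqref{eq:vac} and~\eqref{F2} for $v$, we have $\|\Delta v\|\le18\tau$. On $v^\perp$ we have $\Delta=(I\otimes Y)\Pi A$, where $Ay=v^{\otimes(n-2)}\otimes Y(v\otimes y)$. The range of $A$ is orthogonal to $V_m$ for $m>2$. Hence
\[
\|\Pi A\|_\fro=\|\Psi^\top A\|_\fro\le\|\Psi_0^\top A\|_\fro+\|\Psi_1^\top A\|_\fro+\|\Psi_2^\top A\|_\fro .
\]
For $y\perp v$ we have $\ip{v^{\otimes n}}{Ay}=\ip{Y(v\otimes v)-v\otimes v}{v\otimes y}$. This functional of $y$ has norm at most $\tau$, so the first summand is at most $\tau$.

Next, $0\preceq AA^\top\preceq I$, and $\operatorname{tr}(AA^\top)\le k$ by~\eqref{F3}. So $\|\Psi_m^\top A\|_\fro^2=\operatorname{tr}(\Psi_m\Psi_m^\top AA^\top)$ is at most the sum of the $k$ largest eigenvalues of $\Psi_m\Psi_m^\top$, which is $\nu_m^2$. With~\eqref{eq:nu}, we conclude that $\|\Delta\|_\fro\le(18+1+96)\tau$.

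Finally, $(Q_{ij}-v_iv_jI)u=(I\otimes e_i^\top)\Delta e_j$, so $\sum_{i,j}\|(Q_{ij}-v_iv_jI)u\|^2=\|\Delta\|_\fro^2=O(\theta)$. By convexity, the same bound holds for $S_{ij}=\frac12(Q_{ij}+Q_{ji})$. These matrices are symmetric because $Q_{ij}^\top=Q_{ji}$. \qed

\subsection{Proof of Lemma~\ref{lem:joint}}\label{app:joint}

Let $\mathbb F$ be the smallest field of characteristic two with at least $p$ elements, and fix distinct $\alpha_1,\dots,\alpha_p\in\mathbb F$. Each polynomial $h$ over $\mathbb F$ of degree at most $3$ gives a sign vector $g_j=(-1)^{\operatorname{Tr}h(\alpha_j)}$. These vectors, counted with multiplicity, form the $4$-wise independent family $\Omega$. Its size $|\mathbb F|^4=O(p^4)$ is a perfect square. So it carries the explicit $8$-regular Margulis--Gabber--Galil graph, whose nontrivial normalized eigenvalues have absolute value at most $5\sqrt2/8$~\cite[Section 8]{hlw}.

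\begin{fact}[{\cite[Theorem 1.2]{glss}}]\label{fact:glss}
Let $f$ assign a symmetric $D\times D$ matrix of norm at most $1$ to each vertex of this graph, with mean zero. For $\delta\in(0,1)$, a stationary random walk $g^1,\dots,g^\ell$ satisfies $\|\frac1\ell\sum_if(g^i)\|\ge\delta$ with probability at most $2D\exp(-\delta^2\ell/C)$.
\end{fact}

The algorithm tries at most $|\Omega|(8|\Gamma|)^\ell$ choices. For fixed $M$, this is polynomial in $p$ and $D$.

Let $\chi$ denote clipping to $[-M,M]$. Since $\chi$ is $1$-Lipschitz, expanding $u$ in an eigenbasis of $\sum_jg_jS_j$ gives
\[
\big\|\big(B_g-\chi(\ip zg)I\big)u\big\|\le\Big\|\sum_jg_j(S_j-z_jI)u\Big\| .
\]
The right side has mean square at most $M^{-2}$. Let $t(g)\in\Gamma$ be nearest to $\chi(\ip zg)$, and put $F(g)=(B_g-t(g)I)^2$. Then $0\preceq F(g)\preceq4M^2I$ and $u^\top(\E F)u\le4M^{-2}$.

Apply Fact~\ref{fact:glss} to $(F-\E F)/(4M^2)$ with $\delta=1/(4M^4)$. It shows that some walk satisfies $\|\frac1\ell\sum_iF(g^i)-\E F\|\le M^{-2}$. The algorithm tries this walk with the labels $t_i=t(g^i)$. The resulting $w$ minimizes the quadratic form of the empirical average, so
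\[
w^\top(\E F)w\le u^\top(\E F)u+2M^{-2}\le6M^{-2}.
\]
By Cauchy--Schwarz, $(w^\top B_gw-t(g))^2\le w^\top F(g)w$. Also $|\chi(x)-x|\le x^2/M$ for real $x$, and $\E\ip zg^4\le3$. Combining these bounds,
\[
\big(\E(w^\top B_gw-\ip zg)^2\big)^{1/2}\le\frac{\sqrt6+1+\sqrt3}M\le\frac6M .
\]
The coordinates $g_j$ are orthonormal in $L^2(\Omega)$. Bessel's inequality now gives $\|\E[(w^\top B_gw)g]-z\|\le6/M$. \qed

\subsection{Completing the Proof}

Algorithm~\ref{alg:init} tries $d^{O(n)}$ tuples of projectors. Each call of Algorithm~\ref{alg:joint} has $p=d^2$ and $D=d^{n-1}$. Since $M$ is absolute and $n=O(1/\gamma)$, the total cost is $d^{O(1/\gamma)}$.

Let $q=(\lambda,a,b,c)$ be $\gamma$-isolated, and take the projectors given by Lemmas~\ref{lem:filter} and~\ref{lem:lift}. If $c_0$ is small in terms of $M$, then Lemma~\ref{lem:joint} applies with $z=v\otimes v$. It yields an output $Z$ with $\|Z-vv^\top\|_\fro\le6/M$. A top unit eigenvector $y$ of $Z+Z^\top$ has $y^\top Zy\ge v^\top Zv$, so $\ip yv^2\ge1-12/M$. One of $\pm y$ is thus within $O(M^{-1/2}+\sqrt\theta)$ of $b$. This is at most $\xi$ for large $M$ and small $c_0$.

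Definition~\ref{def:iso} is invariant under permutations of the modes, so the same argument applies to $a$ and $c$. By Lemma~\ref{lem:filter}, $\mathcal L_0$ contains a weight $\lambda(1+O(\theta^2))$. \qed

\section{Robustness of the Algorithm under Noise}\label{app:main}

\subsection{Perturbation Bound}

\begin{lemma}[Aligned Terms Are Close]\label{lem:close}
If $q$ and $q'$ are aligned and $\eta(q),\eta(q')\le1/40$, then $\dist(q,q')=O(\eta(q)+\eta(q'))$.
\end{lemma}

\begin{proof}
By symmetry and scaling, let $q=(1,a,b,c)$ and $q'=(\mu,x,y,z)$ with $\mu\le1$. Put $\rho=\eta(q)+\eta(q')\le1/20$. Evaluating $\hT(a,I,z)$ as $T_1(a)z$ and as $T_3(z)^\top a$ gives
\begin{equation}\label{eq:two}
\|\ip cz\,b-\mu\ip xa\,y\|\le\rho .
\end{equation}
Project onto $y^\perp$ and use $|\ip cz|\ge\frac12$. This shows that the angle between $b$ and $y$ has sine at most $2\rho$. The same bound holds in the other two modes.

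Flip two signs of $q'$ if necessary so that $\ip xa$ and $\ip yb$ are positive. Pairing the vector in~\eqref{eq:two} with $b$ gives $|\ip cz-\mu\ip xa\ip yb|\le\rho$. Hence $\ip cz\ge-\rho$, and alignment forces $\ip cz>0$. All three pairs of vectors are therefore within $O(\rho)$. Finally, $\mu\ge\ip cz-\rho\ge1-4\rho^2-\rho\ge1-2\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:list}}

The cost follows from Theorems~\ref{thm:local} and~\ref{thm:init}. Let $q$ be $\gamma$-isolated, and put $\zeta=\eta(q)+c_0\epsilon\le2c_0$. Take $c_0\le\xi^2$. By the same two theorems, some refined candidate $q'$ satisfies $\dist(q',q)+\eta(q')=O(\zeta)$. For small $c_0$, it passes the test $\eta(q')\le\kappa$.

By the scanning rule, some kept term $q^*$, possibly $q'$ itself, is aligned with $q'$ and has $\eta(q^*)\le\eta(q')$. Lemma~\ref{lem:close} gives
\begin{equation}\label{eq:final}
\dist(q^*,q)\le C\big(\eta(q)+c_0\epsilon\big).
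\end{equation}
For small $c_0$, this is at most $\epsilon+C\eta(q)$, and also at most $1/10$. In particular, $q^*$ is aligned with $q$.

If a kept term $q''$ is aligned with $q$, then Lemma~\ref{lem:close} gives $\dist(q'',q^*)=O(\kappa+c_0)\le1$. So $q''$ is aligned with $q^*$. No two distinct kept terms are aligned, so $q''=q^*$. \qed

\subsection{Proof of Theorem~\ref{thm:top}}

For $j\in\mathcal I$, call the unique returned term aligned with $q_j$ the \emph{match} of $j$. By~\eqref{eq:final}, it is within $\min\{\epsilon_j,1/10\}$ of $q_j$. By orthonormality, distinct indices have distinct matches. The matches of $1,\dots,r$ have weight at least $0.9\lambda_r$.

We claim that every returned term $(\mu,x,y,z)$ with $\mu\ge0.9\lambda_r$ is a match. It passed the residual test, so
\[
\Big\|\sum_j\lambda_j\ip{c_j}z\,a_jb_j^\top-\mu xy^\top\Big\|\le\kappa\mu+\|\Phi\|_\op\le\frac\mu{72}+\frac\mu9=\frac\mu8 .
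\]
The sum has spectral norm $\max_j\lambda_j|\ip{c_j}z|$, so some $j$ has $\lambda_j|\ip{c_j}z|\ge7\mu/8$. In particular, $j\in\mathcal I$. Testing the displayed matrix against $a_j$ and $b_j$ gives $|\ip x{a_j}\ip y{b_j}|\ge3/4$. The same argument for $T_1(x)$ gives an index $j'$ with $|\ip y{b_{j'}}\ip z{c_{j'}}|\ge3/4$. Since $2(3/4)^2>1$, we must have $j=j'$. So the term is aligned with $q_j$, which proves the claim.

The first $r$ returned terms are therefore the $r$ heaviest matches. This defines $\pi$ and gives the first bound. The logarithm of each weight is perturbed by at most $\bar\epsilon=\max_{j\in\mathcal I}\epsilon_j$, and hence so is each order statistic. So the log-weight of $q_i^*$ is within $\bar\epsilon$ of both $\log\lambda_i$ and $\log\lambda_{\pi(i)}$, which gives the second bound. Under the last hypothesis, the match of each $i\le r$ is heavier than the match of every $j>i$. Then $\pi(i)=i$. \qed

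\subsection{Proof of Proposition~\ref{prop:sample}}

\begin{fact}[{\cite[Theorem I]{tropp}}]\label{fact:tropp}
Let $Z_t$ be independent centered random $d\times d$ matrices, and let $\mathsf v=\max\{\|\sum_t\E Z_tZ_t^\top\|,\|\sum_t\E Z_t^\top Z_t\|\}$. Then
\[
\Big(\E\Big\|\sum_tZ_t\Big\|^2\Big)^{1/2}\le C\sqrt{\mathsf v\log d}+C\log d\,\big(\E\max_t\|Z_t\|^2\big)^{1/2}.
\]
\end{fact}

We have $\Phi(a_i,I,I)=\sum_tZ_t$, where $Z_t$ is the centered version of $\ip{a_i}{x_t}\,y_tz_t^\top/N$. By Minkowski's inequality, $\|y\|$ and $\|z\|$ have $L^{18}$ norm at most $\sigma\sqrt d$. H\"older's inequality then gives
\[
\mathsf v\le\sigma^6d/N,\qquad(\E\|Z_t\|^6)^{1/6}\le2\sigma^3d/N,\qquad\lambda_i\le\sigma^3 .
\]
The last bound implies $N\ge d^{3/2}$, so
\[
\big(\E\max_t\|Z_t\|^2\big)^{1/2}\le2\sigma^3dN^{-5/6}\le2\sigma^3\sqrt{d/N}.
\]
Fact~\ref{fact:tropp} and Markov's inequality, applied in all three modes, give the stated bound on $\eta(q_i)$ with probability at least $0.99$. On this event, $\eta^{1/2-\gamma}\varphi^{1/2+\gamma}\le\eta\,d^{1/4+\gamma/2}\le c_0$, provided the constant in the bound on $N$ is large enough. \qed

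\end{document}
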